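# Warm starts for $P_*(\kappa)$-weighted linear complementarity problems: polynomial at relative distance $(\log n)/n$, P-LCP-hard at $n^{-1+\nu}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $P_*(\kappa)$-weighted linear complementarity problem with positive weights has its solution in the interior of the feasible set. We ask how close to it a strictly feasible starting point must be for the cost to depend only logarithmically on $\kappa$. If the starting point is known to have relative error $O((\log n)/n)$ in every coordinate, we obtain such a bound. For rational data it gives polynomially many arithmetic operations and square roots, whatever the handicap. On the other hand, for every fixed $\nu\in(0,1)$, the general P-matrix linear complementarity problem (P-LCP) reduces in polynomial time to weighted problems with a starting point of relative error $n^{-1+\nu}$. Hence the exponent $-1$ is optimal unless every P-LCP can be solved in polynomially many operations.

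**Keywords:** $P_*(\kappa)$-weighted linear complementarity problem; warm start; corrector step; handicap; polynomial complexity

**Mathematics Subject Classification:** 90C33, 90C51, 90C60

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for nonnegative vectors $x,s$ with $s=Mx+q$ and $xs=\omega$. Potra [1] proposed it as a model for equilibrium problems and later treated sufficient matrices [2]. Asadi et al. [3] gave a full-Newton step method for the monotone case. Zhang, Chi, Zhang and Yang [4] used Darvay's square-root direction [5] in a predictor-corrector method for $P_*(\kappa)$-matrices and $\omega>0$. Their neighbourhood has width of order $1/(1+4\kappa')$, and their stated iteration bound is proportional to $(1+4\kappa')\sqrt n$. Here $1+4\kappa'=(1+4\kappa)\max(x^0s^0)/\min\omega$.

Linear dependence on $\kappa$ goes back to Kojima, Megiddo, Noma and Yoshise [6]. The least admissible $\kappa$, called the handicap, can be exponentially large [7]. For unweighted problems, E.-Nagy and Végh [8] replaced it by its infimum over row scalings, which can also be exponentially large. Ma, Végh and Vladu [9] reduced the dependence to $\sqrt{1+\kappa}$. They prove quadratic convergence of Newton steps in a scaled norm, with scale factors bounded by $O(\sqrt{1+\kappa})$. A global bound polynomial in $n$ and $\log(1+\kappa)$ would give a polynomial algorithm for P-LCP, which is a long-standing open problem [9].

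Because $\omega>0$ in [4], the solution $(x^*,s^*)$ is positive, and a starting point can be close to it in a relative sense. We call a strictly feasible pair $(x^0,s^0)$ **$\rho$-warm** if
$$\|x^*/x^0-e\|_\infty\le\rho,\qquad \|s^*/s^0-e\|_\infty\le\rho .$$
Is there a radius $\rho(n)$, independent of $M$, $q$ and $\omega$, within which the problem is polynomially solvable? If so, how large is it? The corrector of [4] has no such radius, since it can leave the orthant from arbitrarily warm starts (Example 1). We have not found this question in the literature. Our answer has three parts.

(1) If the logarithmic errors of the start sum to at most $1/96$, a thresholded corrector converges with ratio $1/2$ after a single matrix inversion.

(2) If the logarithmic errors have known bounds with sum $R$, a clipped Newton method needs $O(\exp(103R)\log((2+\bar\kappa)/\varepsilon))$ iterations, where $1+4\bar\kappa=(1+4\kappa)\max\omega/\min\omega$. Thus $\rho=O((\log n)/n)$ suffices for a polynomial bound.

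(3) For fixed $\nu\in(0,1)$, the problem with an $n^{-1+\nu}$-warm start is at least as hard as P-LCP. This holds even if $M$ is a P-matrix with $\|M\|_\infty\le5$, $x^0=s^0=e$, and $\omega$ is a multiple of $e$.

Several tools come from earlier work. Lemma 3(i) and the choice of signs in its proof are due to Rump [10]. Ma, Végh and Vladu [9] brought the resulting path-product scalings into interior-point analysis, bounded them by $O(\sqrt{1+\kappa})$, and proved their stability under Newton steps. Lemmas 3(ii) and 4 are versions of these facts, proved here in the form we need. Soft thresholding [11] and smoothing continuation [12] are standard devices. Our contribution is the two algorithms, their complexity bounds and the reduction.

Sect. 2 describes the algorithms and Sect. 3 analyses them. Sect. 4 contains two examples and the hard instances, and Sect. 5 concludes.

The all-ones vector is $e$. Products, quotients, inequalities and scalar functions of vectors are taken componentwise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. An *operation* is an arithmetic operation, a comparison or a square root.

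## 2. Two corrector algorithms for $P_*(\kappa)$-WLCP

### 2.1. The scaled problem and the corrector step

A matrix $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$-matrix if, for all $a\in\mathbb R^n$,
$$(1+4\kappa)\sum_{a_i(Ma)_i>0}a_i(Ma)_i+\sum_{a_i(Ma)_i<0}a_i(Ma)_i\ge0 .$$
A matrix is a P-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative). We use the following standard facts [6, 13]. Every P-matrix is $P_*(\kappa)$ for some $\kappa$, and every $P_*(\kappa)$-matrix is $P_0$. A matrix $A$ is $P_0$ if and only if $A+\Delta$ is nonsingular for every positive diagonal $\Delta$, and in that case $A+\Delta$ is a P-matrix.

Let $M$ be a $P_*(\kappa)$-matrix, let $\omega>0$, and let $x^0,s^0>0$ satisfy $s^0=Mx^0+q$. Then
$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0 \tag{2.1}$$
has exactly one solution $(x^*,s^*)$ [2, 6]. For $0<\varepsilon<1$, a pair is **$\varepsilon$-accurate** if
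$$s=Mx+q,\qquad \|x/x^*-e\|_\infty\le\varepsilon,\qquad \|s/s^*-e\|_\infty\le\varepsilon .$$
Such a pair is strictly feasible and satisfies $|xs-\omega|\le3\varepsilon\omega$.

Following [4], put
$$v=\sqrt{x^0s^0/\omega},\qquad d=\sqrt{x^0/s^0},\qquad \overline M=W^{-1/2}DMDW^{1/2},$$
where $D=\operatorname{diag}(d)$ and $W=\operatorname{diag}(\omega)$. For $\xi=DW^{1/2}a$ we have $a_i(\overline Ma)_i=\xi_i(M\xi)_i/\omega_i$. Hence $\overline M$ is a $P_*(\bar\kappa)$-matrix with
$$1+4\bar\kappa=(1+4\kappa)\max\omega/\min\omega .$$
For $\theta\in\mathbb R^n$ and $E=\operatorname{diag}(\exp\theta)$, define
$$K(\theta)=2(I+E\overline ME)^{-1}-I,\qquad K=K(0),\qquad c=K(e-v).$$
Directly from the definition,
$$b=E\overline MEa\iff a-b=K(\theta)(a+b). \tag{2.2}$$

We describe pairs $(x,s)$ by coordinates $(y,z)$:
$$x=\sqrt\omega\,d\,(e+y+z),\qquad s=\sqrt\omega\,d^{-1}(e+y-z). \tag{2.3}$$
The *logarithmic error* of the start is
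$$\theta^*=\tfrac12\log\frac{x^*s^0}{x^0s^*}.$$
Finally, let $\psi(z)=\sqrt{1+z^2}-1$.

**Lemma 1.** The pair (2.3) satisfies $s=Mx+q$ if and only if $z=c+Ky$. The solution has coordinates $z^*=\sinh\theta^*$ and $y^*=\psi(z^*)$. Both $\|x/x^*-e\|_\infty$ and $\|s/s^*-e\|_\infty$ are at most
$$\exp(\|\theta^*\|_\infty)\,\bigl(\|y-y^*\|_\infty+\|z-z^*\|_\infty\bigr). \tag{2.4}$$

*Proof.* The equation $s-s^0=M(x-x^0)$ says that $b=\overline Ma$, where $a=e-v+y+z$ and $b=e-v+y-z$. The first claim follows from (2.2). The others follow from $x^*=\sqrt\omega\,d\exp\theta^*$ and $s^*=\sqrt\omega\,d^{-1}\exp(-\theta^*)$. ∎

Thus we must solve
$$z=c+K\psi(z). \tag{2.5}$$
In the notation of [4], $c=q_v/2$, and the full corrector step towards $\omega$ ends at $(y,z)=(0,c)$.

### 2.2. The thresholded step and the clipped step

Consider the complete directed graph on $\{1,\dots,n\}$, with loops. Give the arc $(i,j)$ the *gain* $|K_{ij}(\theta)|/24$. The gain of a walk is the product of the gains of its arcs, and the empty walk has gain $1$. Let $N_{ij}(\theta)$ be the largest gain of a walk from $i$ to $j$. Lemma 3 shows that it is attained on a simple path. Put
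$$u_i=\max_jN_{ij}(0),\qquad \Gamma=\max u .$$
Then
$$u\ge e,\qquad |K_{ij}(\theta)|\le24N_{ij}(\theta),\qquad N_{ij}(0)\le u_i/u_j . \tag{2.6}$$
Starting from $u=e$, we obtain $u$ by $n-1$ rounds of the update $u_i:=\max\{1,\max_j|K_{ij}|u_j/24\}$. So $K$, $c$ and $u$ cost $O(n^3)$ operations, and $\kappa$ need not be known.

The first algorithm iterates (2.5) and pulls each iterate back towards $z=0$.

> **Algorithm 1. Thresholded corrector**
>
> **Input:** accuracy $\varepsilon\in(0,1)$.
>
> Set $z:=0$ and $\lambda:=1$.
>
> **while** $\lambda>\varepsilon/\Gamma$ **do**
> - $\hat z:=c+K\psi(z)$;
> - $z:=\operatorname{sign}(\hat z)\max\{|\hat z|-\lambda u/4,\,0\}$;
> - $\lambda:=\lambda/2$.
>
> **Output:** the pair with coordinates $(\psi(z),\,c+K\psi(z))$.

The second algorithm uses a vector $\tau\in(0,1)^n$ with $|\tanh\theta^*|\le\tau$. Put
$$R=\sum_i\operatorname{artanh}\tau_i,\qquad B=25\exp(51R),\qquad \phi(p)=1-\sqrt{1-p^2}.$$
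Any larger $B$ is also admissible, so $B$ need only be computed within a constant factor. For $t\ge0$, let $h=e+tu/\tau$ and define
$$\psi_t(z)_i=\max_{|p_i|\le\tau_i}\{p_iz_i-h_i\phi(p_i)\}. \tag{2.7}$$
The maximizer $p_t(z)_i$ is the projection of $z_i/\sqrt{h_i^2+z_i^2}$ onto $[-\tau_i,\tau_i]$. Thus $\psi_0$ is $\psi$ with its slope clipped, and increasing $t$ flattens it.

> **Algorithm 2. Clipped corrector**
>
> **Input:** accuracy $\varepsilon\in(0,1)$ and bounds $\tau$.
>
> Set $y:=0$, $z:=c$ and $t:=B\|c\|_\infty$.
>
> **while** $t>\varepsilon/(6B^2\Gamma)$ **do**
> - $h:=e+tu/\tau$ and $p:=p_t(z)$;
> - solve the linear system $z^+=c+Ky^+$, $\;y^+=pz^+-h\phi(p)$;
> - $(y,z):=(y^+,z^+)$ and $t:=(1-1/(4B^2))\,t$.
>
> **Output:** the pair with coordinates $(y,z)$.

## 3. Analysis of the algorithms for $P_*(\kappa)$-WLCP

### 3.1. Solvability of the Newton systems

We first show that the linear systems of Algorithm 2 are nonsingular. Then we bound their solutions independently of $\kappa$.

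**Lemma 2.** Let $P$, $C$ and $S$ be the diagonal matrices formed from $\tanh\theta$, $\cosh\theta$ and $\sinh\theta$. Then $I-KP$ is nonsingular, and
$$(I-KP)^{-1}K=CK(\theta)C+CS. \tag{3.1}$$
Moreover, for $i\ne j$ and every $k$,
$$\frac{\partial K_{ij}(\theta)}{\partial\theta_k}=K_{ik}(\theta)K_{kj}(\theta). \tag{3.2}$$

*Proof.* Suppose that $z=Ky$ with $y=Pz+f$. By (2.2), $y-z=\overline M(y+z)$. Hence $a=E^{-1}(y+z)$ and $b=E(y-z)$ satisfy $b=E\overline MEa$. We compute
$$\tfrac12(a+b)=Cy-Sz=Cf,\qquad \tfrac12(a-b)=Cz-Sy=C^{-1}z-Sf .$$
Now (2.2) gives $z=(CK(\theta)C+CS)f$. Taking $f=0$ proves nonsingularity, and (3.1) follows.

Let $H=(I+E\overline ME)^{-1}$, and let $J$ be the matrix whose only nonzero entry is $J_{kk}=1$. Then $\partial H/\partial\theta_k=-HJ(I-H)-(I-H)JH$. Substituting $H=(I+K(\theta))/2$ gives $\partial K(\theta)/\partial\theta_k=K(\theta)JK(\theta)-J$. ∎

**Lemma 3.** (cf. [9, 10])

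(i) For every $\theta$, a closed walk with $l$ arcs has gain at most $4^{-l}$.

(ii) $\Gamma\le\sqrt{1+4\bar\kappa}$.

*Proof.* We begin with Rump's choice of signs. Let $A$ be a $k\times k$ matrix with all $|A_{ij}|\le\gamma$ and with $|A_{l,l+1}|=\gamma$ for $l<k$. Set $g_1=1/3$. Successively choose $g_{l+1}=\pm3^{-l-1}$ so that $A_{l,l+1}g_{l+1}$ and $\sum_{j\le l}A_{lj}g_j$ do not have opposite signs. For $l<k$,
$$|(Ag)_l|\ge\gamma\Bigl(3^{-l-1}-\sum_{j\ge l+2}3^{-j}\Bigr)=\frac\gamma6|g_l|. \tag{3.3}$$
If also $|A_{k1}|=\gamma$, then $|(Ag)_k|\ge\gamma(1/3-1/6)\ge\gamma|g_k|/6$.

(i) We may assume $\theta=0$, since Lemma 2 also applies to $E\overline ME$ in place of $\overline M$. Let $\gamma$ be the largest geometric mean of the numbers $|K_{ij}|$ along a cycle, loops included. Closed walks decompose into cycles, so it suffices to prove $\gamma\le6$.

Suppose $\gamma>6$. Let $\hat u_i\ge1$ be the largest product of the numbers $|K_{ab}|/\gamma$ along a walk starting at $i$. The entries $K_{ij}\hat u_j/\hat u_i$ have modulus at most $\gamma$. Equality holds along an extremal cycle, because the scaling preserves cycle products.

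Apply the choice of signs to the principal submatrix on this cycle. Put $y=\hat ug$ on the cycle and $y=0$ elsewhere. Then $|(Ky)_i|>|y_i|$ on the support of $y$, so $y=PKy$ for a diagonal $P$ with entries in $(-1,1)$. The nonzero vector $Ky$ lies in the kernel of $I-KP$, contrary to Lemma 2.

(ii) Suppose $u_i>1$, and let $i=i_1,\dots,i_k$ be a simple path of gain $u_i$. By (2.6), the numbers $|K_{ab}|u_b/(24u_a)$ are at most $1$. Their product along the path is $u_{i_k}\ge1$. Hence they equal $1$ along the path, and $u_{i_k}=1$.

By (3.3) with $\gamma=24$, there is a vector $y$ supported on the path with $|y_{i_l}|=3^{-l}u_{i_l}$ for all $l$, and with $|(Ky)_{i_l}|\ge4|y_{i_l}|$ for $l<k$. For $a=y+Ky$, (2.2) gives
$$a_j(\overline Ma)_j=y_j^2-(Ky)_j^2 .$$
This can be positive only for $j=i_k$, where it is at most $1$. For $j=i$ it is at most $-15u_i^2/9$. The $P_*(\bar\kappa)$ inequality gives $u_i^2\le1+4\bar\kappa$. ∎

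The next lemma controls the gains under a displacement of any size.

**Lemma 4.** (cf. [9]) For all $i$, $j$ and $\theta$,
$$N_{ij}(\theta)\le\exp(48\|\theta\|_1)\,N_{ij}(0).$$

*Proof.* Since $N_{ii}\equiv1$, assume $i\neq j$. Consider a point at which $N=N_{ij}>0$, and a simple path $i=i_0,\dots,i_m=j$ of gain $N$. Fix a vertex $k$, which may lie on the path.

For $1\le l\le m$, let $\alpha_l$ be the gain of the walk $i_0,\dots,i_{l-1},k$. Let $\beta_l$ be the gain of $k,i_l,\dots,i_m$, and put $\pi_l=\alpha_l\beta_l/N$. By (3.2),
$$\Bigl|\frac{\partial}{\partial\theta_k}\log|K_{i_{l-1}i_l}(\theta)|\Bigr|=24\pi_l .$$

Every product $\alpha_l\beta_{l'}$ is the gain of a walk from $i$ to $j$, and so is at most $N$. For $l<l'$, the product $\alpha_{l'}\beta_l$ equals $N$ times the gain of the closed walk $i_l,\dots,i_{l'-1},k,i_l$. This walk has $l'-l+1$ arcs. By Lemma 3(i),
$$\pi_l\le1,\qquad \pi_l\pi_{l'}=\frac{\alpha_l\beta_{l'}}N\cdot\frac{\alpha_{l'}\beta_l}N\le4^{-(l'-l+1)} .$$
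If $\pi_{l_0}$ is the largest of the $\pi_l$, then $\pi_l\le2^{-|l-l_0|-1}$ for $l\ne l_0$. Hence $\sum_l\pi_l\le2$. Every partial derivative of the logarithm of the gain of an optimal path therefore has modulus at most $48$.

Where $N_{ij}>0$, the function $\log N_{ij}$ is locally a maximum of finitely many smooth functions. Thus the one-sided derivatives of $\lambda\mapsto\log N_{ij}(\lambda\theta)$ have modulus at most $48\|\theta\|_1$. By continuity, $N_{ij}$ is then either positive on the whole segment $[0,\theta]$ or zero on all of it. In the first case we integrate, and in the second there is nothing to prove. ∎

**Lemma 5.** Let $|p|\le\tau$ and $|f|\le\gamma\tau u$. The solution of $z=K(pz+f)$ satisfies $|z|\le B\gamma u$.

*Proof.* Write $p=\tanh\theta$, so that $\|\theta\|_1\le R$. By (2.6) and Lemma 4,
$$|K_{ij}(\theta)|\le24\exp(48R)\,u_i/u_j .$$
The entries of $C$ and $S$ have modulus at most $\exp R$. Hence the $(i,j)$ entry of (3.1) has modulus at most $25\exp(50R)u_i/u_j$. It remains to use $\sum_j\tau_j\le R\le\exp R$. ∎

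### 3.2. Convergence of the algorithms

**Lemma 6.** Suppose $\|\theta^*\|_1\le1/96$. At every test of the loop in Algorithm 1, each $z_i$ lies between $0$ and $z_i^*$, and $|z-z^*|\le\lambda u$. Moreover,
$$|\psi(z)-y^*|\le\lambda u/96,\qquad |c+K\psi(z)-z^*|\le\lambda u/4 . \tag{3.4}$$

*Proof.* The first two properties hold initially, because $|z^*|\le e\le u$. Assume that they hold at some test. Between $0$ and $z_j^*$ we have $|\psi'|\le|\tanh\theta_j^*|\le|\theta_j^*|$. Therefore $|\psi(z_j)-y_j^*|\le|\theta_j^*|\lambda u_j$. By (2.5) and (2.6),
$$|c+K\psi(z)-z^*|_i\le\sum_j24\frac{u_i}{u_j}|\theta_j^*|\lambda u_j\le\frac{\lambda u_i}4 .$$
This proves (3.4).

The interval $[\hat z_i-\lambda u_i/4,\ \hat z_i+\lambda u_i/4]$ thus contains $z_i^*$. The new $z_i$ is the point of this interval nearest to $0$. So it lies between $0$ and $z_i^*$, and within $\lambda u_i/2$ of $z_i^*$. ∎

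**Lemma 7.** Suppose $|\tanh\theta^*|\le\tau$. At every test of the loop in Algorithm 2,
$$z=c+Ky,\qquad |y-\psi_t(z)|\le\frac t{B^2}\,\tau u . \tag{3.5}$$
Moreover, $|z-z^*|\le2Btu$ and $|y-y^*|\le4Btu$.

*Proof.* The componentwise derivative of $\psi_t$ is $p_t$, and the $i$th component of $p_t$ is Lipschitz with constant $1/h_i$. Since $h\ge tu/\tau$, for $t>0$ we have
$$|\psi_t(z')-\psi_t(z)-p_t(z)(z'-z)|\le\frac{\tau\,(z'-z)^2}{2tu}. \tag{3.6}$$
Since $0\le\phi(p)\le p^2$, definition (2.7) also gives
$$|\psi_t(z)-\psi_{t'}(z)|\le|t-t'|\,\tau u . \tag{3.7}$$

If $c=0$, then (3.5) is trivial at the first test. Otherwise $\psi_t(0)=p_t(0)=0$ and (3.6) give
$$|\psi_t(c)|\le\frac{\tau c^2}{2tu}\le\frac{t}{2B^2}\,\tau u ,$$
where we used $|c|\le(t/B)e$ and $u\ge e$.

Assume (3.5) and consider one step. We have $y^+=\psi_t(z)+p(z^+-z)$, and so
$$z^+-z=K\bigl(p(z^+-z)+\psi_t(z)-y\bigr).$$
Lemma 5 gives $|z^+-z|\le tu/B$. With $t^+=(1-1/(4B^2))t$, inequalities (3.6) and (3.7) yield
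$$|y^+-\psi_{t^+}(z^+)|\le\Bigl(\frac t{2B^2}+\frac t{4B^2}\Bigr)\tau u\le\frac{t^+}{B^2}\,\tau u .$$
This proves (3.5) by induction.

The assumption on $\tau$ means that clipping does not change $p_0(z^*)=\tanh\theta^*$. Hence $\psi_0(z^*)=y^*$. By the mean value theorem, $\psi_0(z)-y^*=\bar p\,(z-z^*)$ for some $|\bar p|\le\tau$. By (3.5) and (3.7), the vector $f=y-\psi_0(z)$ satisfies $|f|\le2t\tau u$. Now
$$y-y^*=\bar p\,(z-z^*)+f,\qquad z-z^*=K(y-y^*).$$
Lemma 5 gives $|z-z^*|\le2Btu$. The first equation then gives $|y-y^*|\le4Btu$. ∎

### 3.3. Complexity bound

**Theorem 8.** Let $M$ be a $P_*(\kappa)$-matrix, let $\omega>0$, and let $(x^0,s^0)$ be strictly feasible.

(i) If $\|\theta^*\|_1\le1/96$, Algorithm 1 returns an $\varepsilon$-accurate pair after at most
$$\Bigl\lceil\log_2\frac{\sqrt{1+4\bar\kappa}}\varepsilon\Bigr\rceil$$
iterations. Each costs $O(n^2)$ operations.

(ii) If $\tau\in(0,1)^n$ is given with $|\tanh\theta^*|\le\tau$, and $R=\sum_i\operatorname{artanh}\tau_i$, Algorithm 2 returns an $\varepsilon$-accurate pair after
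$$O\Bigl(\exp(103R)\,\log\frac{2+\bar\kappa}\varepsilon\Bigr)$$
iterations. Each costs $O(n^3)$ operations.

*Proof.* In both cases the output satisfies $s=Mx+q$ by Lemma 1.

(i) By (2.4) and (3.4), the relative error at termination is at most
$$\exp(1/96)\,(1/96+1/4)\,\lambda\Gamma\le\varepsilon .$$
The iteration count follows from Lemma 3(ii).

(ii) By (2.4) and Lemma 7, the relative error at termination is at most $6Bt\Gamma\exp R\le6B^2t\Gamma\le\varepsilon$. From $c=z^*-Ky^*$ and (2.6),
$$\|c\|_\infty\le\sinh R+24\Gamma\sum_j(\cosh\theta_j^*-1)\le\sinh R+24\Gamma(\cosh R-1)\le B\Gamma .$$
So the initial $t$ is at most $B^2\Gamma$, and there are at most $\lceil4B^2\log(6B^4\Gamma^2/\varepsilon)\rceil$ iterations. Lemma 3(ii) completes the proof. ∎

**Corollary 9.** Fix $c_0>0$. Consider rational $P_*(\kappa)$-WLCPs with $\omega>0$ and a rational $\rho$-warm start, where $\rho=\min\{1/2,\ c_0(\log n)/n\}$ and $n\ge2$. An $\varepsilon$-accurate pair can be found in a number of operations polynomial in the encoding length $L$ and in $\log(1/\varepsilon)$, uniformly in $\kappa$.

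*Proof.* A $\rho$-warm start satisfies $|\theta_i^*|\le\frac12\log\frac{1+\rho}{1-\rho}=\operatorname{artanh}\rho$. Take all $\tau_i$ equal to a rational number in $[\rho,3\rho/2]$. Then $R\le3n\rho\le3c_0\log n$. By [8, Theorem 1.2], a rational matrix of finite handicap has handicap at most $2^{O(L)}$. So we may take $\log(2+\bar\kappa)=O(L)$ in Theorem 8(ii). ∎

## 4. Examples and hard instances

### 4.1. Two examples

**Example 1.** The unmodified corrector can fail from arbitrarily warm starts. Let $n=3$ and $\omega=e$. Let $K$ have the nonzero entries $K_{21}=1$ and $K_{32}=\gamma$, and set $M=(I-K)(I+K)^{-1}$. This matrix is unit lower triangular, hence a P-matrix. For $t>0$ take
$$x^0=s^0=(1+t,\ 1+\psi(t),\ 1)^T,\qquad q=s^0-Mx^0 .$$
Then $c=(0,-t,-\gamma\psi(t))^T$, and $z^*=(0,-t,0)^T$ solves (2.5). The start and the solution do not depend on $\gamma$, and both tend to $(e,e)$ as $t\to0$. The full corrector gives $x_3^+=1-\gamma\psi(t)$, which is negative for large $\gamma$.

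**Example 2.** The exponential growth in Lemma 4 does occur. Let $n=2j\ge4$, and let $\overline M$ have the nonzero entries $\overline M_{l,l+1}=-1$ and $\overline M_{n1}=1$. It is a $P_0$-matrix, because $\det(\overline M+\Delta)=1+\det\Delta$ for diagonal $\Delta$.

If $\sum_l\theta_l=0$, then $Y=-E\overline ME$ satisfies $Y^n=-I$, and so $K(\theta)=Y+\dots+Y^{n-1}$. Take $\theta_1=\theta_{j+1}=0$, $\theta_l=r>0$ for $2\le l\le j$, and $\theta_l=-r$ otherwise. Then
$$N_{1,j+1}(0)=1/24,\qquad K_{1,j+1}(\theta)=\exp\|\theta\|_1 .$$
Since $\overline M$ is a limit of P-matrices, the constant $48$ in Lemma 4 cannot be replaced by a number below $1$.

### 4.2. Hard instances with a warm start

We now replace each complementarity condition of a P-LCP by a long chain of weighted conditions. Each link uses only a short arc of a hyperbola, but the whole chain reproduces the corner $\xi\sigma=0$ with exponentially small error.

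**Theorem 10.** Let a rational P-LCP of order $k-1$ and encoding length $L$ be given. In polynomial time one can compute an integer $\Lambda=O(L)$ with the following property. For every even $m\ge2\Lambda$ one can construct, in time polynomial in $L$ and $m$, a rational P-matrix $M$ of order $n=km$ with $\|M\|_\infty\le5$ such that, for
$$\rho=\Lambda/m,\qquad q=e-Me,\qquad \omega=(1-\rho^2)e,$$
the following hold.

(i) The start $x^0=s^0=e$ is $\rho$-warm for (2.1).

(ii) From any $\tilde x$ with $\|\tilde x-x^*\|_\infty\le0.99\rho$, the exact solution of the P-LCP is obtained by solving one linear system.

*Proof.* **Step 1: normalization.** The given problem is $\sigma=A_0\xi+b_0$, $\xi\sigma=0$, $\xi,\sigma\ge0$. By Cramer's rule, the nonzero entries of its solution lie between $2^{-O(L)}$ and $2^{O(L)}$. The inverses of its complementary basis matrices have entries of modulus at most $2^{O(L)}$.

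Divide $A_0$ and $b_0$ by suitable powers of two, of size $2^{O(L)}$, to obtain $A_1$ and $b_1$. We can arrange that $\|A_1\|_\infty\le1/3$, $\|b_1\|_\infty\le1/3$, and all entries of the solution are at most $1/2$. Put
$$A=\begin{bmatrix}A_1&e-A_1e-b_1\\0&1/2\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\1/2\end{bmatrix}.$$
Then $A$ is a P-matrix of order $k$, $\|A\|_\infty\le2$, and $b=e-Ae$. The solution $(\xi^*,\sigma^*)$ of LCP$(A,b)$ is that of LCP$(A_1,b_1)$, extended by $\xi_k^*=0$ and $\sigma_k^*=1/2$.

Let $T(b')=\xi-\sigma$, where $(\xi,\sigma)$ solves LCP$(A,b')$. Since $A$ is a P-matrix, $T$ is continuous and piecewise linear [13]. Up to signs, its pieces are the inverses of the complementary basis matrices. These basis matrices are block triangular, so the bounds above carry over. We can therefore compute an integer $\ell=O(L)$, $\ell\ge4$, such that:

- $T$ is $2^\ell$-Lipschitz in the maximum norm;
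- every nonzero entry of $\xi^*$ and $\sigma^*$ is at least $2^{-\ell}$.

Set $\Lambda=4\ell+12$. Since $\rho\le1/2$, we have $1+\rho\ge2^\rho$, and hence
$$(1+\rho)^{m/2}\ge2^{2\ell+6}. \tag{4.1}$$

**Step 2: the matrix.** Split $x\in\mathbb R^n$ into blocks $x^{(0)},\dots,x^{(m-1)}\in\mathbb R^k$. Define $Z$ and $M$ by
$$(Zx)^{(l)}=-x^{(l+1)}\quad(l<m-1),\qquad (Zx)^{(m-1)}=Ax^{(0)},\qquad M=I+2Z .$$
Clearly $\|M\|_\infty\le5$.

Suppose $(Z+\Delta)x=0$, where $\Delta$ is positive diagonal with blocks $\Delta_l$. Then $x^{(l+1)}=\Delta_lx^{(l)}$ for $l<m-1$, and
$$(A+\Delta_{m-1}\cdots\Delta_0)\,x^{(0)}=0 .$$
This forces $x=0$. So $Z$ is a $P_0$-matrix and $M$ is a P-matrix.

Write $x^{(l)}=e+\rho\zeta^{(l)}$, and introduce an extra block by
$$\zeta^{(m)}=-A\zeta^{(0)}. \tag{4.2}$$
The equation $s=Mx+q$ becomes $s^{(l)}=x^{(l)}-2\rho\zeta^{(l+1)}$ for $0\le l<m$. If $|\zeta^{(l)}|\le e$, the condition $x^{(l)}s^{(l)}=(1-\rho^2)e$ is therefore equivalent to $\zeta^{(l+1)}=g(\zeta^{(l)})$, where
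$$g(\zeta)=\frac1{2\rho}\Bigl(1+\rho\zeta-\frac{1-\rho^2}{1+\rho\zeta}\Bigr)=\zeta+\frac{\rho(1-\zeta^2)}{2(1+\rho\zeta)} .$$
The function $g$ is an increasing bijection of $[-1,1]$. Put $Q(\zeta)=(1+\zeta)/(1-\zeta)$. For $|\zeta|<1$,
$$\frac{Q(g(\zeta))}{Q(\zeta)}=\frac{2+\rho+\rho\zeta}{2-\rho+\rho\zeta}\ge1+\rho . \tag{4.3}$$

**Step 3: the curve defined by a chain.** Let $g^m$ be the $m$-fold iterate of $g$. Consider the plane curve
$$(\xi,\sigma)=(1+\zeta,\ 1-g^m(\zeta)),\qquad -1\le\zeta\le1 .$$
It runs from $(0,2)$ to $(2,0)$, and $w=\xi-\sigma$ increases strictly from $-2$ to $2$ along it. Put $w_\pm=\max\{\pm w,0\}$. The points of the curve have the form
$$(w_++\eta(w),\ w_-+\eta(w)),$$
where $\eta=\min\{\xi,\sigma\}$ is continuous and $\eta(\pm2)=0$. Extend $\eta$ by zero to $\mathbb R$. For $|\zeta|<1$, (4.3) gives
$$\frac{\xi\sigma}4\le\frac\xi{2-\xi}\cdot\frac\sigma{2-\sigma}=\frac{Q(\zeta)}{Q(g^m(\zeta))}\le(1+\rho)^{-m}.$$
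By (4.1), $0\le\eta\le2^{-2\ell-5}$.

**Step 4: location of the solution.** Let $w^*=T(b)=\xi^*-\sigma^*$. Since $\|A-I\|_\infty\le3$, the continuous map
$$w\mapsto T\bigl(b+(A-I)\eta(w)\bigr)$$
sends $\mathbb R^k$ into the cube $\|w-w^*\|_\infty\le2^{-\ell-1}$. By Brouwer's theorem, it has a fixed point $w$ in this cube. In particular, $\|w\|_\infty<2$.

Put $\xi=w_++\eta(w)$ and $\sigma=w_-+\eta(w)$. The fixed-point equation says that $w_-=Aw_++b+(A-I)\eta(w)$, that is, $\sigma=A\xi+b$. Each $(\xi_i,\sigma_i)$ is a point of the curve other than its endpoints.

Define $\zeta^{(0)}=\xi-e$ and $\zeta^{(l+1)}=g(\zeta^{(l)})$. All entries of these vectors lie in $(-1,1)$, and
$$\zeta^{(m)}=e-\sigma=-A(\xi-e),$$
which is (4.2). By Step 2 and uniqueness, the solution of (2.1) is $x^{*(l)}=e+\rho\zeta^{(l)}$. The entries of $x^*$ lie in $(1-\rho,1+\rho)$, and so do those of $s^*=(1-\rho^2)/x^*$. This proves (i).

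**Step 5: decoding.** Suppose $\xi_i^*>0$. Then $\xi_i\ge w_i\ge2^{-\ell-1}$, so $Q(\zeta_i^{(0)})\ge2^{-\ell-2}$. By (4.1) and (4.3),
$$Q(\zeta_i^{(m/2)})\ge2^{\ell+4}\ge256,$$
which gives $\zeta_i^{(m/2)}\ge255/257>0.99$.

Suppose instead that $\sigma_i^*>0$. Then $\sigma_i\ge2^{-\ell-1}$, so $Q(\zeta_i^{(m)})\le2^{\ell+2}$. Hence $Q(\zeta_i^{(m/2)})\le1/256$ and $\zeta_i^{(m/2)}<-0.99$.

Thus $J=\{i:\tilde x_i^{(m/2)}>1\}$ contains the support of $\xi^*$ and is disjoint from the support of $\sigma^*$. It follows that $\xi_J^*=-A_{JJ}^{-1}b_J$ and that $\xi^*$ vanishes outside $J$. Undoing the scaling of Step 1 proves (ii). ∎

**Corollary 11.** Let $r(n)>0$. Suppose that an algorithm finds an $\varepsilon$-accurate pair for every rational P-matrix WLCP with $\omega>0$ and an $r(n)$-warm start. Suppose also that its number of operations is polynomial in the encoding length and $1/\varepsilon$.

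(i) If $r(n)=n^{-1+\nu}$ for a fixed $\nu\in(0,1)$, then every rational P-LCP can be solved in polynomially many operations.

(ii) If $r(n)=(\log n)^a/n$ for a fixed $a>0$, then every rational P-LCP of encoding length $L$ can be solved in $\exp(O(L^{2/a}))$ operations.

*Proof.* In Theorem 10 we have $\rho=k\Lambda/n$ and $k\Lambda=O(L^2)$. Take the least even $m\ge2\Lambda$ with $m\ge(k\Lambda)^{1/\nu}$ in case (i), or with $m\ge\exp((k\Lambda)^{1/a})$ in case (ii). Then $\rho\le r(n)$. A pair that is $(\rho/2)$-accurate satisfies $\|x-x^*\|_\infty\le3\rho/4$, so Theorem 10(ii) applies. ∎

In the instances used for case (i), both the start and the solution lie on the ordinary central path, with parameters $1$ and $1-\rho^2\ge1-n^{-2+2\nu}$. A single very short step along the path thus contains an arbitrary P-LCP.

The critical exponent is also determined for the other $p$-norms. By Hölder's inequality, Theorem 8(i) applies whenever $\|\theta^*\|_p\le n^{1/p-1}/96$, for $1\le p\le\infty$. The hard instances satisfy $\|\theta^*\|_p\le2n^{1/p-1+\nu}$.

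## 5. Conclusions

For rational $P_*(\kappa)$-WLCPs with positive weights, a strictly feasible start with $\log_2n-\log_2\log n-O(1)$ correct bits in each coordinate gives polynomial complexity for every handicap. With only $(1-\nu)\log_2n$ correct bits, the problem remains at least as hard as P-LCP.

The negative result is a reduction, so it is conditional on the difficulty of P-LCP. The positive results assume a bound on the distance to the solution, and the constants of Algorithm 2 are far too large for computation. We have not settled whether a bound $\|\theta^*\|_1\le R$, without bounds on the individual coordinates, gives polynomial complexity for every fixed $R$.

## References

1. F. A. Potra, Weighted complementarity problems: a new paradigm for computing equilibria, *SIAM J. Optim.*, **22** (2012), 1634–1654.
2. F. A. Potra, Sufficient weighted complementarity problems, *Comput. Optim. Appl.*, **64** (2016), 467–488.
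3. S. Asadi, Z. Darvay, G. Lesaja, N. Mahdavi-Amiri, F. Potra, A full-Newton step interior-point method for monotone weighted linear complementarity problems, *J. Optim. Theory Appl.*, **186** (2020), 864–878.
4. L. Zhang, X. Chi, S. Zhang, Y. Yang, A predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems, *AIMS Math.*, **8** (2023), 9212–9229.
5. Z. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.*, **5** (2003), 51–92.
6. M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Springer, Berlin, 1991.
7. E. de Klerk, M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, *Math. Program.*, **129** (2011), 383–402.
8. M. E.-Nagy, L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.
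9. H. Ma, L. A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.
10. S. M. Rump, Theorems of Perron–Frobenius type for matrices without sign restrictions, *Linear Algebra Appl.*, **266** (1997), 1–42.
11. D. L. Donoho, De-noising by soft-thresholding, *IEEE Trans. Inform. Theory*, **41** (1995), 613–627.
12. B. Chen, P. T. Harker, A non-interior-point continuation method for linear complementarity problems, *SIAM J. Matrix Anal. Appl.*, **14** (1993), 1168–1190.
13. R. W. Cottle, J. S. Pang, R. E. Stone, *The linear complementarity problem*, Academic Press, Boston, 1992.
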